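\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlocality at every scale: quantum codes with a prescribed distribution of interaction lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum code that outperforms local codes needs long-range interactions.
Baspin and Krishna bounded their number and length, and Dai, Li and Tang found the best bound that involves a single length threshold.
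Here we bound the dimension $k$ and distance $d$ of a commuting projector code in terms of the whole distribution of lengths.
In the plane, if qubit $v$ has interaction range $\ell_v\ge1$, then for some $1\le\ell\le\sqrt d$ there are $\Omega(d^2/\ell^2)$ qubits of range at least $\ell$, and $kd^2=O(\sum_v\min\{\ell_v^4,d^2\})$.
We refine the second bound to a formula that is attained up to constant factors, by stabilizer codes that need not be LDPC, for every distribution that meets the first condition.
Analogous bounds hold in every fixed dimension $D\ge3$, where we prove them optimal for the distance, and for the dimension when $k\ge d$.
As an application, the planar stacked architecture on $n$ qubits obeys $d=O(\sqrt n)$ and $kd=O(n)$.
Both bounds are tight if its long checks may be placed anywhere.
\end{abstract}

\section{Introduction}

The geometry of a device limits the quantum codes that it can host.
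If $n$ qubits are laid out in $D$ dimensions and all checks are local, then the distance $d$ and the number $k$ of logical qubits obey $d=O(n^{(D-1)/D})$ and $kd^{2/(D-1)}=O(n)$ \cite{BT,BPT}.
Quantum low-density parity-check (LDPC) codes can do far better \cite{PK,LZ}, but only by coupling distant qubits.

Baspin and Krishna \cite{BK} asked how many such couplings are needed, and how long they must be.
They proved lower bounds on both quantities for LDPC codes.
Dai and Li \cite{DL} sharpened these bounds in the plane, and Dai, Li and Tang \cite{DLT} did so for commuting projector codes in every dimension.
Their theorem gives $\Omega(\max\{k,d\})$ interactions of length $\Omega(\ell^*)$, where
\begin{equation}\label{eq:DLT}
 \ell^*=\max\{\ell^*_1,\ell^*_2\},\qquad
 \ell^*_1=\frac{d}{n^{(D-1)/D}},\qquad
 \ell^*_2=\Big(\frac{kd^{2/(D-1)}}{n}\Big)^{(D-1)/(2D)},
\end{equation}
provided that $\ell^*$ exceeds a constant.
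The count and the length are each optimal, but they are attained by different codes.
A device, on the other hand, may offer many short couplers, fewer of medium length, and a few very long ones.
Dai and Li left the resulting problem open \cite[Sections 1.2 and 1.5]{DL}.
\textbf{Question 1:} given the number of qubits available at each interaction range, which $k$ and $d$ can be achieved?

One such distribution has received particular attention.
In the planar \emph{stacked architecture} of \cite{BK}, only $O(n/\ell^2)$ checks have range $\ell$ or more.
The bounds of \cite{DL} for this model are $d=O(n^{2/3})$, $kd^4=O(n^3)$ and $k^3d^2=O(n^3)$, with no matching construction.
\textbf{Question 2:} what is the true tradeoff in the stacked architecture?

Theorem~\ref{thm:main} bounds $k$ and $d$ in terms of all the ranges at once.
It applies to every commuting projector code and implies the theorem of \cite{DLT} quoted above.
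Theorem~\ref{thm:opt} supplies matching stabilizer codes.
In the plane the two theorems answer Question~1 up to constant factors, for every distribution.
For $D\ge3$ they determine the best distance, and the best dimension in the regime $k\ge d$.
One consequence is that count and length cannot in general be minimized together: if no interaction is longer than $O(\ell^*)$, then a constant fraction of \emph{all} qubits have range $\Omega(\ell^*)$.

Section~\ref{sec:stacked} addresses Question~2.
The stacked architecture obeys $d=O(\sqrt n)$ and $kd=O(n)$, and this is tight when the positions of the checks are unconstrained.
In particular, its distance is asymptotically no better than that of a surface code, and it hosts no constant-rate family with growing distance.

\section{Background and intuition}

Fix $D\ge2$.
Unless stated otherwise, constants depend only on $D$, and $a\lesssim b$ means $a=O(b)$.

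A \emph{commuting projector code} on a set $V$ of $n$ qubits is the common $+1$ eigenspace of a list of commuting projectors, called checks.
Stabilizer codes are the main example.
The code space has dimension $2^k$, and we assume $k\ge1$.
The \emph{connectivity graph} joins two qubits when some check acts on both.
For $U\subseteq V$, let $\partial U$ be the set of qubits outside $U$ that have a neighbour in $U$.

A set $U$ is \emph{correctable} if all code states have the same reduced state on $U$.
Equivalently, $\Pi P\Pi\propto\Pi$ for every operator $P$ on $U$, where $\Pi$ projects onto the code space.
The code has distance at least $d$ if every set of fewer than $d$ qubits is correctable.
Subsets of correctable sets are correctable, and $V$ is not correctable.

\begin{lemma}\label{lem:corr}
In a commuting projector code the following hold.
\begin{enumerate}
\item[(i)] A union of disjoint correctable sets with no edges between them is correctable.
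\item[(ii)] If $U$ and $T$ are correctable and $T\supseteq\partial U$, then $U\cup T$ is correctable.
\item[(iii)] If $V=A_1\sqcup A_2\sqcup A_3$ with $A_1$ and $A_2$ correctable, then $k\le|A_3|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (iii) are from \cite{BPT}; see also \cite[Lemmas 2.5 and 2.7]{DLT}.
Part (ii) is often stated with $T$ containing the inner boundary as well, so we recall the local recovery argument (cf.\ \cite{FHKK}).

We may assume $T\cap U=\emptyset$.
Let $\Pi_U$ be the product of the checks that meet $U$, and let $\rho$ be a code state.
For a Pauli operator $P$ on $U$, the other checks commute with $P$, so $\Pi_UP\rho=\Pi P\Pi\rho=c_P\rho$ with $c_I=1$.
Summing $\Pi_UP\rho P\Pi_U=|c_P|^2\rho$ over $P$ gives
$\rho=\gamma\,\Pi_U(I_U\otimes\operatorname{Tr}_U\rho)\Pi_U$, with $\gamma$ independent of $\rho$.
Since $\Pi_U$ acts within $U\cup T$, we get $\rho_{U\cup T}=\gamma\,\Pi_U(I_U\otimes\rho_T)\Pi_U$, which does not depend on $\rho$.
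\end{proof}

To see what to expect, suppose that all qubits have range $\ell\le d^{1/D}$.
A cube of side $r$ has $O(\ell r^{D-1})$ boundary qubits, so part (ii) lets us grow correctable cubes up to side $r\approx(d/\ell)^{1/(D-1)}$.
Under a random grid of this spacing, a qubit lies near a wall with probability about $\ell/r=(\ell^D/d)^{1/(D-1)}$.
Only qubits near two walls need to go into $A_3$, so $k\lesssim n(\ell/r)^2$.
When the ranges vary, we will let the size of the cubes vary from place to place, and charge each qubit according to its own range.

\section{Embedding codes in \texorpdfstring{$D$}{D} dimensions}

\begin{definition}
An \emph{embedding} places the qubits in $\R^D$ at pairwise Euclidean distance at least $1$.
It has \emph{ranges} $(\ell_v)_{v\in V}$ if $\ell_v\ge1$ and every edge at $v$ has length at most $\ell_v$.
For $\ell>0$ put
\[
 N(\ell)=|\{v:\ell_v\ge\ell\}|,\qquad
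 N^+(\ell)=|\{v:\ell_v>\ell\}|,\qquad
 \vp(\ell)=\min\{1,\ell^D/d\}^{1/(D-1)},
\]
and write $\vp_v=\vp(\ell_v)$.
Given a constant $\eps>0$, a length $\ell\in[1,d^{1/D}]$ is \emph{saturated} if
\[
 N(\ell)\vp(\ell)\ge\eps d,\qquad\text{that is,}\qquad N(\ell)\ge\eps\,(d/\ell)^{D/(D-1)}.
\]
\end{definition}

The saturated lengths form a closed set, since $N$ is upper semicontinuous.
If this set is nonempty, let $\lambda$ be its largest element and put $r=(d/\lambda)^{1/(D-1)}$.
Then $\lambda\le d^{1/D}\le r$.
Define
\begin{equation}\label{eq:K}
 K(\tau)=\sum_{\ell_v\le\lambda}\vp_v^2+\sum_{\lambda<\ell_v\le\tau}\Big(\frac{\ell_v}{r}\Big)^2+\frac{\tau}{r}\,N^+(\tau),
 \qquad K^*=\inf_{\lambda\le\tau\le r}K(\tau).
\end{equation}

\begin{theorem}[Main]\label{thm:main}
For every $D\ge2$ there are constants $C\ge1$ and $0<\eps\le1/(16C)$ with the following property.
Suppose that a commuting projector code with $k\ge1$ and distance at least $d$ is embedded in $\R^D$ with ranges $(\ell_v)$. Then:
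\begin{enumerate}
\item Some length is saturated.
\item $k\le C\sum_v\min\{1,\ell_v^D/d\}^{2/(D-1)}$.
\item More precisely, $k\le CK^*$.
\end{enumerate}
\end{theorem}

For the converse, start from an integer $d\ge1$ and an arbitrary list of $n$ numbers $\ell_v\ge1$.
An embedded stabilizer code \emph{realizes} the list if it has $O(n)$ qubits, at least one logical qubit, distance $\Omega(d)$, and, for a constant $C'$ and every $\ell\ge1$, only $O(N(\ell))$ qubits incident to edges longer than $C'\ell$.

\begin{theorem}[Optimality]\label{thm:opt}
Suppose that the list has a saturated length, and put $K_0=\sum_v\vp(\min\{\ell_v,\lambda\})^2$.
\begin{enumerate}
\item For every $D\ge2$, the list is realized by a code of dimension $\Omega(K_0)$. For $D=2$ this code can be taken to be LDPC.
\item Every code as in Theorem~\ref{thm:main} that has these ranges and satisfies $k\ge d$ has $k=O(K_0)$.
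\item For $D=2$, the list is realized by a code of dimension $\Omega(K^*)$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:light} and~\ref{sec:partition} develop the tools for Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}.
Theorem~\ref{thm:opt} is proved in Section~\ref{sec:codes}.

\medskip\noindent\textbf{Discussion.}
Take each $\ell_v$ as small as possible.
For $\ell>1$ there are then at least $N(\ell)/2$ edges of length at least $\ell$.

\begin{enumerate}
\item The theorem contains the bound of \cite{DL,DLT}.
The lengths in \eqref{eq:DLT} satisfy $n\vp(\ell_1^*)=d$ and $n\vp(\ell_2^*)^2=k$.
Claim~1 gives $N(\lambda)\ge\eps d$ and $\vp(\lambda)\ge\eps\vp(\ell_1^*)$.
This settles the case $\ell_1^*>\ell_2^*$, where $d^2>kn$ and hence $d>k$.
Otherwise $d^2\le kn$.
Choose $\tau=\Omega(\ell_2^*)$ with $\vp(\tau)=\gamma\sqrt{k/n}$, for a small constant $\gamma$.
Claim~2 gives $k\le C(\gamma^2k+N(\tau))$, so $N(\tau)=\Omega(k)$.
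If $N(\tau)<\eps d$, then $\lambda<\tau\le r$, and Claim~3 gives $k\le C(\gamma^2k+\eps d\vp(\tau))\le C(\gamma^2+\gamma)k$, which is false.

\item Count trades off against length.
Suppose that every range is at most $\ell_{\max}$.
Claims~1 and~2 give, for a small constant $c$,
\[
 N(c\ell_1^*)=\Omega\big(n(\ell_1^*/\ell_{\max})^{D/(D-1)}\big),\qquad
 N(c\ell_2^*)=\Omega\big(n(\ell_2^*/\ell_{\max})^{2D/(D-1)}\big).
\]
When $\ell_{\max}=O(\ell^*)$, the count of $\max\{k,d\}$ therefore improves to $n$.

\item Since $\vp(\ell)\le\ell/d^{1/D}$, the total range is $\sum_v\ell_v=\Omega(\max\{k,d\}\,d^{1/D})$, however large $n$ is.
For $D=2$ and $k=d=n^{3/4}$ this is $\Omega(n^{9/8})$, whereas \eqref{eq:DLT} gives $\Omega(n^{17/16})$.

\item The terms of \eqref{eq:K} that involve ranges above $\lambda$ cannot be dropped.
For $k\le d$, Proposition~\ref{prop:hier} with a single tile gives a planar $[[O(d^2),\Omega(k),\Omega(d)]]$ code with $N(\ell)=O(kd/\ell)$ for all $\ell$ above a constant.
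If $k=o(\sqrt d)$, only lengths $O(1)$ are saturated.
Yet a local code with the same size and distance has $O(1)$ logical qubits.
\end{enumerate}

\subsection{Light sets}\label{sec:light}

From now on $|x-y|$ denotes the sup-norm distance, and $B(x,s)$ is the closed cube with centre $x$ and radius $s$.
Adjacent qubits satisfy $|u-v|\le\min\{\ell_u,\ell_v\}$.
By packing, there is a constant $\kappa\ge1$ with $|V\cap B(x,s)|\le\kappa s^D$ for all $s\ge1$.
Put $\delta=3^{-D}/13$.

\begin{definition}
The \emph{load} of $H\subseteq V$ on a cube $B(x,s)$ with $s>0$ is $\sum_{v\in H\cap B(x,s)}\min\{1,\ell_v/s\}$.
The set $H$ is \emph{light} if its load on every cube is at most $\delta d$.
\end{definition}

Subsets of light sets are light.
The load controls the size of the \emph{shells}
\[
 S(x,\rho)=\{v\in V:\rho-\ell_v<|v-x|\le\rho\}.
\]
A qubit in $B(x,\rho)\setminus S(x,\rho)$ has all its neighbours in $B(x,\rho)$.
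If $\rho$ is uniform in $[s,2s]$, then $S(x,\rho)\subseteq B(x,2s)$, and $v$ lies in the shell with probability at most $\min\{1,\ell_v/s\}$.
Hence, for light $H$ and all $x$ and $s>0$,
\begin{equation}\label{eq:shell}
 |H\cap S(x,\rho)|\le2\delta d\quad\text{for some }\rho\in[s,2s].
\end{equation}

The next proof combines the smallest-ball separator argument, as presented by Har-Peled \cite{HP}, with the usual induction that builds a tree decomposition from separators.
Treewidth was linked to code distance in \cite{BKconn}.

\begin{lemma}\label{lem:light}
Let $H$ be light. If $U\cup\partial U\subseteq H$ and $|\partial U|\le d/2$, then $U$ is correctable.
\end{lemma}

\begin{proof}
We use induction on $|U|$, the empty set being correctable.
Let $U\ne\emptyset$ and $W=\partial U$.
A nonempty set has load at least $1$ on some cube, so $\delta d\ge1$.

Suppose first that $|W|\le d/2-1$, and pick $v\in U$.
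The boundary of $U\setminus\{v\}$ lies in $W\cup\{v\}$.
By induction $U\setminus\{v\}$ is correctable, and Lemma~\ref{lem:corr}(ii) with $T=W\cup\{v\}$ shows that $U$ is correctable.

Otherwise $|W|\ge d/3$, so $3^{-D}|W|/2>2\delta d\ge2$.
Let $B(x,s)$ be a smallest cube containing at least $3^{-D}|W|/2$ points of $W$; then $s>0$.
The cube $B(x,2s)$ is a union of $3^D$ cubes of radius $2s/3$, so it contains fewer than $|W|/2$ points of $W$.
Choose $\rho$ as in \eqref{eq:shell}, and put
\[
 B=B(x,\rho),\qquad S=H\cap S(x,\rho),\qquad U_1=(U\cap B)\setminus S,\qquad U_2=U\setminus B.
\]
No edge joins $U_1$ to $U_2$.
Moreover $\partial U_1\subseteq S\cup(W\cap B)$ and $\partial U_2\subseteq S\cup(W\setminus B)$.
Both $W\cap B$ and $W\setminus B$ have more than $|S|$ elements, so $|\partial U_i|<|W|$ for $i=1,2$.
Each $U_i$ is therefore a proper subset of $U$, and is correctable by induction.
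By Lemma~\ref{lem:corr}(i), so is $U_1\cup U_2=U\setminus S$.
Its boundary lies in $S\cup W$, which has fewer than $d$ elements.
Lemma~\ref{lem:corr}(ii) completes the proof.
\end{proof}

\begin{corollary}\label{cor:light}
The set $V$ is not light. If $V\cap B(x,2s)$ is light, then $V\cap B(x,s)$ is correctable.
\end{corollary}

\begin{proof}
If $V$ were light, Lemma~\ref{lem:light} with $U=V$ would make it correctable.
For the second statement, apply \eqref{eq:shell} to $H=V\cap B(x,2s)$.
The set $U=(V\cap B(x,\rho))\setminus S(x,\rho)$ has $\partial U\subseteq S(x,\rho)\subseteq H$.
It is correctable by Lemma~\ref{lem:light}, and so is $U\cup S(x,\rho)$ by Lemma~\ref{lem:corr}(ii).
\end{proof}

\subsection{A partition whose scale varies}\label{sec:partition}

In this subsection assume $\delta d\ge\kappa$.
Define the \emph{critical radius}
\[
 R(x)=\sup\{s:V\cap B(x,s)\text{ is light}\},
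\]
in analogy with the critical radius of a Schr\"odinger potential \cite{Shen}.
Packing gives $R\ge1$, and Corollary~\ref{cor:light} gives $R<\infty$.
Since subsets of light sets are light, $|R(x)-R(y)|\le|x-y|$.

Choose a maximal set of qubits $x_1,x_2,\dots$ such that $|x_i-x_j|>\min\{R_i,R_j\}/10$ for $i\ne j$, where $R_i=R(x_i)$.
By maximality, the cubes $B(x_i,R_i/10)$ cover $V$.
For every point $v$ and every $a>0$,
\begin{equation}\label{eq:overlap}
 |\{i:a\le R_i\le2a,\ v\in B(x_i,2R_i)\}|=O(1),
\end{equation}
because these centres lie in $B(v,4a)$ and are $a/10$ apart.

We cut along cubes of random radius, twice independently.
Lu and Ding \cite{LD} use this device at one fixed scale.
The idea of absorbing fewer than $d$ long-range qubits into the second correctable set comes from \cite{DL}.

\begin{proposition}\label{prop:master}
There is a constant $c_1>0$ such that the following holds.
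Let $1\le\tau\le\infty$ and $L=\{v:\ell_v>\tau\}$.
If $\sum_{v\in L}\min\{1,\ell_v/R(v)\}\le c_1d$, then
\[
 k\lesssim\sum_{v\notin L}\min\Big\{1,\frac{\ell_v}{R(v)}\Big\}^2+\sum_{v\in L}\frac{\tau}{R(v)}.
\]
\end{proposition}

\begin{proof}
Choose independent radii $\rho_i$, uniform in $[R_i/10,R_i/5]$, and let $J=\bigcup_iS(x_i,\rho_i)$.
Every connected component of $V\setminus J$ lies in one cube $B(x_i,\rho_i)$.
The qubits in such a cube form a correctable set by Corollary~\ref{cor:light}.
Hence $V\setminus J$ is correctable.

Call $v$ \emph{$a$-close} if $\big||v-x_i|-\rho_i\big|\le a$ for some $i$.
We claim that
\begin{equation}\label{eq:close}
 \Pr[v\text{ is $a$-close}]\lesssim\min\{1,a/R(v)\}.
\end{equation}
This is trivial unless $a\le R(v)/10$.
In that case an index $i$ can be responsible only if $|v-x_i|\le R_i/5+(R_i+|v-x_i|)/10$, that is, $|v-x_i|\le R_i/3$.
Then $3R(v)/4\le R_i\le3R(v)/2$.
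By \eqref{eq:overlap} there are $O(1)$ such indices, and each is responsible with probability at most $20a/R_i$.
This proves \eqref{eq:close}.
In particular $\Pr[v\in J]\lesssim\min\{1,\ell_v/R(v)\}$.

Let $J'$ be an independent copy of $J$.
Let $L'$ consist of the qubits of $L\cap J$ that have a neighbour in $J\setminus L$; each of them is $2\tau$-close.
Put
\[
 A_1=V\setminus J,\qquad A_3=((J\cap J')\setminus L)\cup L',\qquad A_2=J\setminus A_3.
\]
By \eqref{eq:close} and independence, $\mathbb E|A_3|$ is at most a constant times the claimed bound.
If $c_1$ is small, then $\mathbb E|L\cap J|\le d/4$.
By Markov's inequality, some outcome has both $|L\cap J|<d$ and $|A_3|\le2\,\mathbb E|A_3|$.

For this outcome $A_2\cap L$ is correctable by its size, and $A_2\setminus L$ is correctable because it avoids $J'$.
No edge joins these two sets, since $L'$ was removed.
Thus $A_2$ is correctable, and Lemma~\ref{lem:corr}(iii) gives $k\le|A_3|$.
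\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

The argument works for every sufficiently small $\eps$, and its implied constants do not depend on $\eps$.
We may therefore fix $C$ first and then require $\eps\le1/(16C)$.

If $d<\kappa/\delta$, then the length $1$ is saturated for small $\eps$.
Each qubit contributes at least $d^{-2}$ to $\sum_v\vp_v^2$ and to $K(\tau)$, so Claims~2 and~3 follow from $k\le n$.
We may thus assume $\delta d\ge\kappa$.

We will repeatedly use the following consequence of the definition of $\vp$: for $0<\eta\le1$,
\begin{equation}\label{eq:compare}
 \ell\ge\eta d/s^{D-1}\quad\Longrightarrow\quad\min\{1,\ell/s\}\le\vp(\ell)/\eta .
\end{equation}

Let $\Lambda=V$ if no length is saturated, let $\Lambda=\emptyset$ if $\lambda=d^{1/D}$, and let $\Lambda=\{v:\ell_v>\lambda\}$ otherwise.
In every case, and for any list of ranges,
\begin{equation}\label{eq:tail}
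 |\{v\in\Lambda:\ell_v\ge\ell\}|\le\eps d/\vp(\ell)\qquad\text{for all }\ell>0.
\end{equation}
Indeed, this holds by definition on the unsaturated interval $[1,d^{1/D}]$ or $(\lambda,d^{1/D}]$.
It extends to larger $\ell$ because $\vp=1$ there.
It extends to smaller $\ell$ by taking the limit at the left endpoint, which bounds $|\Lambda|$.

\begin{lemma}\label{lem:tail}
The load of $\Lambda$ on every cube is at most $\delta d/4$.
If a saturated length exists, then
\[
 \sum_{v\in\Lambda}\min\{1,\ell_v/r\}\le(D+1)\eps d,\qquad \sum_{v\in\Lambda}\vp_v^2\le2\eps d .
\]
These last two bounds hold for any list of ranges.
\end{lemma}

\begin{proof}
Let $Y\subseteq\Lambda$ and $a,s>0$.
Using \eqref{eq:tail} and $1/\vp(\ell)\le1+(d/\ell^D)^{1/(D-1)}$ for $\ell\ge a$, we find
\[
 \sum_{v\in Y}\min\{1,\ell_v/s\}=\frac1s\int_0^s|\{v\in Y:\ell_v\ge\ell\}|\,\mathrm d\ell
 \le\frac{a|Y|}{s}+\eps d+(D-1)\eps d\,\frac{(d/a)^{1/(D-1)}}{s}.
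\]
For $Y=\Lambda\cap B(x,s)$ with $s\ge1$, take $a=\eps^{1-1/D}d/s^{D-1}$.
The load is then at most $(\kappa+D)\eps^{1-1/D}d$, which is at most $\delta d/4$ for small $\eps$.
For $s<1$ the load is at most the load on $B(x,1)$.

For the second bound take $Y=\Lambda$, $s=r$ and $a=\lambda$, and note that $|\Lambda|\lambda/r=|\Lambda|\vp(\lambda)\le\eps d$.
For the third, \eqref{eq:tail} gives $\sum_{v\in\Lambda}\vp_v^2\le\int_0^12u\,(\eps d/u)\,\mathrm du=2\eps d$.
\end{proof}

\noindent\textbf{Claim 1.}
If no length were saturated, then $V=\Lambda$ would be light by Lemma~\ref{lem:tail}.
This contradicts Corollary~\ref{cor:light}.

\medskip
For the other claims, we identify the qubits that stop a light cube from growing.

\begin{lemma}\label{lem:heavy}
For every $x$ we have $R(x)\gtrsim r$, and there is a set $Y(x)\subseteq(V\setminus\Lambda)\cap B(x,2R(x))$ with
\[
 \sum_{v\in Y(x)}\vp_v\gtrsim d,\qquad \vp_v\gtrsim d/R(x)^D\quad\text{for all }v\in Y(x).
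\]
\end{lemma}

\begin{proof}
The set $H=V\cap B(x,2R(x))$ is not light, so its load on some cube $B(y,s)$ exceeds $\delta d$.
We may assume $s\le2R(x)$, since otherwise the load on $B(x,2R(x))$ is at least as large.
The cube $B(y,s)$ contains more than $\delta d\ge\kappa$ qubits, so $s\ge1$ and $s^D\ge\delta d/\kappa$.

Put $\eta=\delta/(4\kappa)$.
By packing, the qubits with $\ell_v<\eta d/s^{D-1}$ contribute at most $\delta d/4$ to the load.
So do the qubits of $\Lambda$.
Let $Y(x)$ be the remaining qubits of $H\cap B(y,s)$.
They contribute more than $\delta d/2$ in total, and each contributes at least $\eta d/s^D$.
Both displayed bounds now follow from \eqref{eq:compare}.

If $\lambda<d^{1/D}$, then any $v\in Y(x)$ has $\eta d/s^{D-1}\le\ell_v\le\lambda$, so $s\gtrsim r$.
If $\lambda=d^{1/D}$, then $r=d^{1/D}\lesssim s$.
In both cases $R(x)\ge s/2\gtrsim r$.
\end{proof}

\noindent\textbf{Claim 3.}
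We first show that
\begin{equation}\label{eq:charge}
 \sum_{v\notin\Lambda}\min\{1,\ell_v/R(v)\}^2\lesssim\sum_{v\notin\Lambda}\vp_v^2 .
\end{equation}
A qubit with $\ell_v\ge d/R(v)^{D-1}$ contributes at most $\vp_v^2$ to the left side, by \eqref{eq:compare}.
Any other qubit contributes at most $d^2/R(v)^{2D}$.
The cube $B(x_i,R_i/10)$ contains at most $\kappa R_i^D$ qubits, all with $R(v)\ge9R_i/10$.
The total from these other qubits is thus at most a constant times
\[
 \sum_i\frac{d^2}{R_i^D}
 \lesssim\sum_i\frac{d}{R_i^D}\sum_{v\in Y(x_i)}\vp_v
 =\sum_{v\notin\Lambda}\vp_v\sum_{i:\,v\in Y(x_i)}\frac{d}{R_i^D}.
\]
In the last inner sum every term is $O(\vp_v)$ by Lemma~\ref{lem:heavy}.
By \eqref{eq:overlap}, each dyadic range of $R_i$ supplies $O(1)$ terms.
The inner sum is therefore bounded by a geometric series with total $O(\vp_v)$, which proves \eqref{eq:charge}.

If $\lambda=d^{1/D}$, then $\Lambda=\emptyset$, $r=\lambda$ and $K^*=\sum_v\vp_v^2$.
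The claim follows from \eqref{eq:charge} and Proposition~\ref{prop:master} with $\tau=\infty$.

Otherwise let $\tau\in[\lambda,r]$, so that $L\subseteq\Lambda$.
Since $R\gtrsim r$, Lemma~\ref{lem:tail} gives $\sum_{v\in L}\min\{1,\ell_v/R(v)\}\lesssim\eps d$.
Proposition~\ref{prop:master} therefore applies when $\eps$ is small.
Bound its terms by \eqref{eq:charge} outside $\Lambda$, and by $R\gtrsim r$ on $\Lambda$.
The result is $k\lesssim K(\tau)$.

\medskip\noindent\textbf{Claim 2.}
For $\ell_v>\lambda=d/r^{D-1}$, \eqref{eq:compare} gives $\min\{1,\ell_v/r\}\le\vp_v$.
Hence $K^*\le K(r)\le\sum_v\vp_v^2$, and Claim~2 follows from Claim~3. \qed

\section{Codes that meet the bounds}\label{sec:codes}

From here on $\eps$ is fixed as in Theorem~\ref{thm:main}.
We use three known results.

\begin{itemize}
\item \emph{Good codes} \cite{PK,LZ}.
For every integer $s\ge1$ there is an LDPC CSS code with $O(s)$ qubits and checks, dimension at least $s$, and distance $\Omega(s)$.

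\item \emph{Optimal local codes.}
For every integer $m\ge1$ there is an $[[O(m^D),\Omega(m^{D-2}),\Omega(m^{D-1})]]$ stabilizer code in $\R^D$ with ranges $O(1)$.
This is the surface code for $D=2$, and a layer code for $D=3$ \cite{WB} and for larger $D$ \cite{Yuan}.

\item \emph{Distance balancing} \cite{Hastings,EKZ}.
The homological product of a CSS code with the length-$m$ repetition code preserves the dimension and one of the $X$- and $Z$-distances, and multiplies the other distance by $m$.
It preserves the LDPC property.
Its qubits and checks are indexed by an old qubit or check together with a vertex or edge of a path on $m$ vertices.
Incident objects have equal or incident indices in each factor.
\end{itemize}

\subsection{Blocks with a single range}

We recall the concatenation used in \cite{DL}, which we call \emph{inflation by $\ell$}.
Take $s=\lceil\ell^D\rceil$ copies of an embedded stabilizer code.
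Encode the $s$ copies of each qubit in a good code, fixing any surplus logical qubits.
Dilate the layout by a factor $O(\ell)$ to make room.
A qubit of range $\ell_v$ becomes $O(s)$ qubits of range $O(\ell\ell_v)$, and the dimension is multiplied by $s$.
The distance is multiplied by $\Omega(s)$, because a nontrivial logical operator is nontrivial in some copy, and so has weight $\Omega(s)$ in every inner block in the support of that copy.

\begin{lemma}\label{lem:block}
For $1\le\ell\le d^{1/D}$ there is an embedded stabilizer code with $O(d/\vp(\ell))$ qubits, dimension $\Omega(d\vp(\ell))$, distance $\Omega(d)$ and ranges $O(\ell)$.
For $D=2$ it can be taken to be LDPC.
\end{lemma}

\begin{proof}
Take the optimal local code with $m=\lceil1/\vp(\ell)\rceil$ and inflate it by $\ell$.
The parameters follow from $\ell^D=d\,\vp(\ell)^{D-1}$.

For an LDPC code in the plane, start instead from a good code with $s=\lceil\ell^2\rceil$.
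Apply distance balancing twice, once for each of the two distances.
The result has $O(sm^2)$ qubits, dimension at least $s$, and distance $\Omega(sm)=\Omega(d)$.
The two path indices place its qubits on an $m\times m$ grid with $O(s)$ qubits per site, and each check acts on sites at distance $O(1)$.
Expand each site to a square of side $O(\ell)$.
\end{proof}

\subsection{A sparse hierarchy of checks}

Blocks alone cannot exploit ranges above $\lambda$, because too few such qubits are available to build even one block.
The next construction obtains its distance from local qubits and its dimension from a sparse set of long-range ones.

\begin{proposition}\label{prop:hier}
Let $t\le m$ be powers of two.
Partition $[0,m)^2$ into half-open dyadic squares, called tiles, of side at least $\max\{2,\sqrt t\}$.
Assume that tiles whose closures meet differ in side by a factor of at most $2$.
Let $M_j$ be the number of tiles of side $2^j$, and let $2^{j_{\max}}$ be the largest side.

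Then there is an $[[O(m^2),\Omega(t),\Omega(m)]]$ stabilizer code in the plane whose qubits fall into levels $0,\dots,j_{\max}$.
Qubits of level $j$ have range $O(2^j)$, and for $j\ge1$ there are $O(tm/2^j+tM_j)$ of them.
\end{proposition}

We start from $t$ strips of surface code, add some global checks, and then break these checks into pieces.
The matrix $\Gamma$ below plays the role of the matrix in Bravyi's generalized Bacon--Shor codes \cite{Bravyi,Yoder}.
The steps that break up checks adapt weight reduction \cite{Hastings,Hastings2} and the gauging of logical operators \cite{WY}.

\begin{proof}
We build a CSS code over $\F=\F_4$, so that checks are vectors and commutation is orthogonality.
Expanding in a self-dual basis over $\F_2$ replaces each qudit by two qubits, doubles the dimension, and does not reduce the distance.

\smallskip\noindent\emph{Step 1: a matrix.}
The greedy Gilbert--Varshamov argument gives a binary linear code of length $t$, with dimension and distance $\Omega(t)$, that contains the all-ones vector $\mathbf 1$.
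Let $E$ be a generator matrix with independent rows, and take $\omega\in\F\setminus\F_2$.
Put $\Gamma=E^{\mathsf T}E+\omega\mathbf 1\mathbf 1^{\mathsf T}$.
All entries of $\Gamma$ are nonzero.
Its rank is $\Omega(t)$, since $E^{\mathsf T}E$ has the rank of $E$.
Its rows and columns lie in the $\F$-span of the binary code.
Hence every nonzero vector in its row space or column space has weight $\Omega(t)$.
Let $\cW=\{f\in\F^t:f^{\mathsf T}\Gamma=0\}$.

\smallskip\noindent\emph{Step 2: strips.}
Put $p=m/t$.
For $1\le a\le t$, strip $a$ is a separate copy of the unit grid on $[0,m]\times[(a-1)p,ap]$, without the vertical edges at $x=0$ and $x=m$.
Each edge carries a qudit, located at its midpoint; these are the \emph{original} qudits.
There is an $X$-check $h$ at each vertex with $0<x<m$, and a $Z$-check at each face.

A $Z$-vector on the original qudits that is orthogonal to every $h$ is a \emph{flow}.
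Its \emph{flux} is the vector $f\in\F^t$, where $f_a$ is the sum of its entries over any one column of horizontal edges of strip $a$.
As usual for surface codes, the flows of flux zero are exactly the combinations of faces.

For $f\in\cW$, we define a flow $g_f$ of flux $f$ that depends linearly on $f$.
Put $\sigma_{ab}=\sum_{a'\le a}f_{a'}\Gamma_{a'b}$, so that $\sigma_{0b}=\sigma_{tb}=0$.
In strip $a$, between $x=(b-1)p$ and $x=bp$, give the top edges the value $\sigma_{ab}/\Gamma_{ab}$ and the bottom edges the value $\sigma_{a-1,b}/\Gamma_{ab}$.
These two values sum to $f_a$.
For $1\le b<t$, give the vertical edges of strip $a$ at $x=bp$ the value $\sigma_{ab}/\Gamma_{ab}+\sigma_{a,b+1}/\Gamma_{a,b+1}$.
All other entries are zero.
Then $g_f$ satisfies every vertex check.
It is supported in $[0,m)^2$, on the $O(t)$ lines $x\in p\mathbb Z$ and $y\in p\mathbb Z$, which we call \emph{seams}.

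Let $\cG=\{g_f:f\in\cW\}$.
For a dyadic square $Q$, let $\cG_Q=\{g|_Q:g\in\cG\}$.
If $Q$ has side $2^j$, then
\begin{equation}\label{eq:rank}
 \dim\cG_Q=O(1+2^j/p).
\end{equation}
Indeed, $g_f|_Q$ depends only on the $\sigma_{ab}$ with $a$ and $b$ in intervals of this length.
These are determined by their values at the first $a$, together with the $f_a$ in the interval.

For $1\le x\le m$, let $\xi_x$ be the $X$-vector supported on the $x$-th column of horizontal edges, with value $\Gamma_{ab}$ in strip $a$, where $b=\lceil x/p\rceil$.
Then
\begin{equation}\label{eq:test}
 \ip{\xi_x}{z}=(f^{\mathsf T}\Gamma)_b\ \text{ for a flow $z$ of flux $f$},\qquad
 \ip{\xi_x}{g|_Q}=0\ \text{ for all $g\in\cG$ and all $Q$}.
\end{equation}
The second identity holds because the top edge of strip $a$ and the bottom edge of strip $a+1$ have the same location, and each contributes $\sigma_{ab}$.

\smallskip\noindent\emph{Step 3: making $\cG$ a space of stabilizers.}
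A \emph{register} for a vector space is a set of new qudits whose $Z$-vectors are identified with that space.
Its $X$-vectors are then the linear functionals on the space.

Add a register for $\cG_Q$ for each dyadic square $Q$ of side at least $2$ that is contained in a tile.
Write $[g]_Q$ for $g|_Q$ placed in this register.
For a unit square $Q$, let $[g]_Q$ mean $g|_Q$ on the original qudits.
For each pair $e$ of tiles whose closures meet, add a register for $\cG$, with elements $[g]_e$.
For all $g\in\cG$, add the $Z$-checks
\begin{equation}\label{eq:newZ}
 [g]_Q+\sum_{Q'\text{ child of }Q}[g]_{Q'}\quad(Q\text{ has a register}),\qquad\qquad
 [g]_T+\sum_{e\ni T}[g]_e\quad(T\text{ a tile}).
\end{equation}
For fixed $g$ these checks sum to $g$, since each register occurs twice.

For any three tiles whose closures share a point, add \emph{triangle} $X$-checks.
They require the components of a $Z$-vector in the three pair registers to sum to zero in $\cG$.
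Extend each vertex check $h$ to a check $\hat h$ as follows.
On square registers put $\ip{\hat h}{[g]_Q}=\ip{h}{g|_Q}$.
Fix a tile $T_h$ whose closure contains the vertex.
For every other such tile $T$, put $\ip{\hat h}{[g]_{\{T_h,T\}}}=\ip{h}{g|_T}$.
On the remaining pair registers $\hat h$ vanishes.

All $X$-checks are orthogonal to all $Z$-checks.
The only case that is not immediate is $\hat h$ against a tile check of $T_h$, where the pairing is $\sum_T\ip{h}{g|_T}=\ip hg=0$.

We claim that every $Z$-vector orthogonal to all $X$-checks equals a flow modulo $Z$-checks.
By the triangle checks, its components on the pair registers form a $\cG$-valued $1$-cocycle on the nerve of the closed tiles.
The tiles are convex and their union is a square, so the nerve is contractible by the nerve theorem.
The cocycle is thus a coboundary, and adding tile checks removes it.
Adding square checks then clears the square registers, from the largest to the smallest.
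What remains is a flow.

\smallskip\noindent\emph{Step 4: splitting the vertex checks.}
Original qudits have level $0$.
The register of a square of side $2^j$ has level $j$ and is assigned to that square.
A pair register is assigned to the smaller of its two tiles (either one in a tie) and has the level of that tile.

Write $\hat h=h_0+\dots+h_{j(h)}$, where $h_j$ is the part at level $j$ and $j(h)$ is the highest level that occurs.
Add a qudit $(h,j)$ of level $j$ for each $1\le j\le j(h)$, and let $u_{h,j}$ be its unit vector.
Replace $\hat h$ by the checks
\[
 h_j+u_{h,j}+u_{h,j+1}\qquad(0\le j\le j(h)),
\]
omitting undefined terms.
Extend every $Z$-vector $z$, and in particular every $Z$-check, by giving it the entry $\ip{h_0+\dots+h_{j-1}}{z}$ at $(h,j)$.

The vectors orthogonal to the new $X$-checks are exactly the extensions of those orthogonal to the old ones.
Extension is linear and leaves flows unchanged.
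So the checks still commute, $\cG$ still lies in the span of the $Z$-checks, and every logical $Z$-class still contains a flow.
Each check in \eqref{eq:newZ} lives on two consecutive levels $j-1$ and $j$ and is orthogonal to $\hat h$.
It can therefore acquire a nonzero entry only at $(h,j)$, and only if it overlaps $h_{j-1}$.

\smallskip\noindent\emph{Step 5: dimension and distance.}
On the original qudits, each $Z$-check restricts to a face, to some $g|_Q$, or to zero.
By \eqref{eq:test}, every $\xi_x$ is orthogonal to all $Z$-checks.
A flow with flux $f\in\cW$ is $g_f$ plus faces, so it is a stabilizer.
A flow with flux $f\notin\cW$ pairs nontrivially with $p\cdot\Omega(t)$ of the $\xi_x$.
These vectors have disjoint supports, so every vector in the class of this flow has weight $\Omega(m)$.
Thus the logical $Z$-space is $\F^t/\cW$, of dimension $\operatorname{rank}\Gamma=\Omega(t)$, and the $Z$-distance is $\Omega(m)$.

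Now let $\xi$ be a nontrivial logical $X$-vector.
Its pairing with a flow of flux $f$ equals $\ip uf$ for some nonzero $u\in\cW^\perp$.
Since $\cW^\perp$ is the column space of $\Gamma$, we have $u_a\ne0$ for $\Omega(t)$ strips $a$.
Each of the $p+1$ horizontal rows of such a strip is a flow that pairs nontrivially with $\xi$.
Hence $\xi$ has weight $\Omega(tp)=\Omega(m)$.

\smallskip\noindent\emph{Step 6: counting and placing the qudits.}
Fix $j\ge1$.
The square registers of level $j$ contain $O(tm/2^j)$ qudits.
For $2^j\ge p$ this follows from \eqref{eq:rank}.
For $2^j<p$ it follows from \eqref{eq:rank} and the fact that only $O(tm/2^j)$ squares meet a seam.
Each tile touches $O(1)$ others, so the pair registers of level $j$ contain $O(tM_j)$ qudits.

If $(h,j)$ exists, then $\ip{h}{g|_Q}\ne0$ for some $g\in\cG$ and some $Q$ of side at least $2^j$.
Since $\ip hg=0$, the edges of $h$ in the support of $g$ do not all lie in one dyadic square of side $2^j$.
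The vertex therefore lies on a horizontal seam with $x\in2^j\mathbb Z$, or on a vertical seam with $y\in2^j\mathbb Z$.
There are $O(tm/2^j)$ such vertices.
Assign $(h,j)$ to a dyadic square of side $2^j$ whose boundary contains the vertex.

A square of side $2^j$ has now been assigned $O(2^j)$ qudits, plus $O(t)$ if it is a tile.
Tiles are disjoint and have area at least $t$.
So the number of qudits assigned to any dyadic square and its subsquares is at most a constant times its area.
Treating squares in order of increasing size, we can place each new qudit in its assigned square, with $O(1)$ qudits per unit square.
A constant dilation turns this into an embedding of $O(m^2)$ qubits.

Every check involves at most two consecutive levels, say $j$ and $j+1$, and its qudits lie within distance $O(2^j)$ of one another.
This gives the stated ranges.
\end{proof}

\subsection{Proof of Theorem \ref{thm:opt}}

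\noindent\textbf{Claim 1.}
For $1\le2^j\le\lambda$, let $n_j$ count the $v$ with $2^j\le\min\{\ell_v,\lambda\}<2^{j+1}$.
Place side by side $\lfloor n_j\vp(2^j)/d\rfloor$ blocks from Lemma~\ref{lem:block} with $\ell=2^j$, for each such $j$, and one block with $\ell=\lambda$.
The blocks at scale $2^j$ use $O(n_j)$ qubits.
The last block uses $O(d/\vp(\lambda))=O(N(\lambda))$ qubits, because $\lambda$ is saturated.
Hence the code realizes the list.

Without rounding, the blocks at the scales $2^j$ would have total dimension $\Omega(\sum_jn_j\vp(2^j)^2)=\Omega(K_0)$.
Rounding loses at most a constant times $\sum_jd\vp(2^j)\le2d\vp(\lambda)$, and the last block has dimension $\Omega(d\vp(\lambda))$.
The total dimension is therefore $\Omega(K_0)$.

\medskip\noindent\textbf{Claim 2.}
Theorem~\ref{thm:main} and Lemma~\ref{lem:tail} give $k\le C\sum_v\vp_v^2\le CK_0+2C\eps d\le CK_0+k/8$.

\medskip\noindent\textbf{Claim 3.}
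Now $D=2$ and $r=d/\lambda$.
If $\lambda=\sqrt d$, then $K^*=K_0$ and Claim~1 suffices.
Otherwise define $\psi$ by
\[
 K^*=\sum_{\ell_v\le\lambda}\vp_v^2+\lambda^2\psi .
\]
Since $K_0\ge N(\lambda)\vp(\lambda)^2\ge\eps\lambda^2$, Claim~1 also suffices if $\psi<6$.
Assume $\psi\ge6$.
It is enough to realize the list with dimension $\Omega(\lambda^2\psi)$ and to place that code next to the code of Claim~1.

Let $m$ and $t$ be the powers of two with $d/(2\lambda^2)<m\le d/\lambda^2$ and $6t\le\psi<12t$.
Taking $\tau=r$ in \eqref{eq:K} gives $\lambda^2\psi\le\sum_{v\in\Lambda}\vp_v^2\le2\eps d$, so $6t\le m$.
Put $\nu_j=N^+(2^j\lambda)/\lambda^2$ and $\mu_j=\nu_j-\nu_{j+1}$.
Taking $\tau=2^j\lambda$ and using $\lambda/r\le1/m$ gives
\begin{equation}\label{eq:psi}
 \psi\le4\sum_{0\le i<j}\frac{\mu_i4^i}{m^2}+\frac{\nu_j2^j}{m}\qquad(1\le2^j\le m).
\end{equation}

Let $j_0$ be the least positive integer with $4^{j_0}\ge t$.
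Then $j_0\le t$ and $2^{j_0}\le m$.
For $i<j_0$ we have $2^i\lambda\le\sqrt d$, so \eqref{eq:tail} gives $\mu_i4^i/m^2\le4\eps\le1/4$.
These indices contribute at most $t$ to the right side of \eqref{eq:psi}.

We tile $[0,m)^2$ from left to right with columns of equal squares.
At stage $j=j_0,j_0+1,\dots$, put $y_j=\mu_j2^j/(tm)$.
Add $\lfloor y_j\rfloor+1$ or $\lfloor y_j\rfloor+2$ columns of squares of side $2^j$, whichever makes the total width a multiple of $2^{j+1}$.
Stop as soon as the width equals $m$, possibly in the middle of a stage.
This happens at a stage $j_{\max}$ with $2^{j_{\max}}\le m$.
The tiling satisfies the hypotheses of Proposition~\ref{prop:hier}, and
\begin{equation}\label{eq:tiles}
 tM_j\le t(y_j+2)\,m/2^j=\mu_j+2tm/2^j .
\end{equation}

The stages before $j_{\max}$ have total width less than $m$.
Thus $\sum_{j_0\le i<j_{\max}}y_i2^i<m$, that is, $\sum_{j_0\le i<j_{\max}}\mu_i4^i/m^2<t$.
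For $j\le j_{\max}$, inequality \eqref{eq:psi} now yields $6t\le5t+\nu_j2^j/m$, and hence $tm/2^j\le\nu_j$.
Together with \eqref{eq:tiles}, this shows that for $1\le j\le j_{\max}$ the code of Proposition~\ref{prop:hier} has
\[
 O\Big(\sum_{i\ge j}(\mu_i+tm/2^i)\Big)=O(\nu_j)
\]
qubits of level at least $j$.

Inflate this code by $\lambda$.
The result has $O(\lambda^2m^2)=O(N(\lambda))$ qubits, dimension $\Omega(\lambda^2\psi)$ and distance $\Omega(\lambda^2m)=\Omega(d)$.
For $\ell\le\lambda$ its total size is $O(N(\ell))$.
For $\ell>\lambda$, let $j\ge1$ be least with $2^j\lambda\ge\ell$.
If $C'$ is large, an edge longer than $C'\ell$ only involves qubits that come from level $j$ or higher.
There are $O(\lambda^2\nu_j)=O(N(\ell))$ of these.
So the code realizes the list. \qed

\section{Application of the main theorem to the stacked model}\label{sec:stacked}

In the stacked architecture of \cite{BK}, $n=4^{l_m}$ qubits occupy a square grid.
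For $0\le l\le l_m$, layer $l$ contains at most $n/4^l$ stabilizer generators, each supported in a disc of radius $2^l/\sqrt2$.
The code is LDPC, and constants in this section may depend on the check weight.
With the smallest possible ranges, $N(\ell)=O(n/\ell^2)$ for all $\ell\ge1$.
The bounds of \cite{BK,DL} use only this count, and at first we too leave the positions of the discs free.

\begin{corollary}\label{cor:stacked}
A code with $k\ge1$ in the stacked architecture satisfies $d=O(\sqrt n)$ and $kd=O(n)$.
Conversely, suppose that the discs may be placed anywhere and that the allowed check weight and qubit degree are large enough constants.
Then, for a constant $c>0$ and every $1\le d\le c\sqrt n$, the architecture hosts a code with distance $\Omega(d)$ and dimension $\Omega(n/d)$.
\end{corollary}

\begin{proof}
By Claim~1 of Theorem~\ref{thm:main}, $\eps d^2/\lambda^2\le N(\lambda)=O(n/\lambda^2)$, so $d=O(\sqrt n)$.
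By Claim~2,
\[
 k\lesssim\sum_{1\le2^j\le\sqrt d}N(2^j)\,\frac{16^j}{d^2}\lesssim\frac n{d^2}\sum_{1\le2^j\le\sqrt d}4^j\lesssim\frac nd .
\]
For the converse, a good code on $\Theta(d)$ qubits fits in a square of side $2^l=\Theta(\sqrt d)$.
Layer $l$ offers $\Theta(n/d)$ generators, enough for $\Omega(n/d^2)$ disjoint copies of this code, and for at least one if $c$ is small.
Fix the unused qubits with single-qubit checks from layer $0$.
\end{proof}

This construction crowds its long checks together.
If they must be spread out, Proposition~\ref{prop:master} gives a stronger bound.

\begin{corollary}
Suppose in addition that every point of the plane lies in $O(1)$ discs of each layer.
There is a constant $C_2$ such that $d\ge C_2\log(2n)$ implies $kd^2=O(n\log d)$.
\end{corollary}

\begin{proof}
A square of radius $s\ge1$ meets $O(1+s^2/4^l)$ discs of layer $l$.
The load of $V$ on it is therefore
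\[
 O\Big(s+\sum_{l=0}^{l_m}(1+s^2/4^l)\min\{1,2^l/s\}\Big)=O(s+\log n).
\]
If $c$ is small and $C_2$ is large, every square of radius at most $cd$ has load at most $\delta d$.
The load of $V\cap B(x,cd)$ on a larger square is at most its load on $B(x,cd)$.
Hence $R(x)\ge cd$ for all $x$.
Proposition~\ref{prop:master} with $\tau=\infty$ gives $k\lesssim\sum_l(n/4^l)\min\{1,4^l/d^2\}=O(n\log d/d^2)$.
\end{proof}

\noindent\textbf{Discussion.}
The bounds of \cite{DL} left open whether the stacked architecture can host fiber bundle codes, whose distance is about $n^{3/5}$, or hyperbolic codes, which have constant rate and growing distance.
Corollary~\ref{cor:stacked} excludes both.

\section{Conclusions}

We have bounded the parameters of a commuting projector code in terms of the full distribution of its interaction ranges.
The distance requires a single scale at which enough qubits are available, while the dimension draws on all scales through \eqref{eq:K}.
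In the plane, these bounds describe the achievable parameters up to constant factors.

Two questions remain open.
For $D\ge3$ and $k<d$, we have not shown that $K^*$ can always be attained.
In the plane, the codes of Proposition~\ref{prop:hier} need not be LDPC, so we have LDPC codes attaining $K^*$ only when $K^*=O(K_0)$.
That case includes uniform ranges.
Taking every $\ell_v$ equal to $\ell^*\ge1$ gives a planar $[[O(n),\Omega(k),\Omega(d)]]$ LDPC code whose interactions all have length $O(\ell^*)$.
The length $\ell^*$ therefore cannot be improved for LDPC codes in the plane, which answers a further question of \cite[Section 1.5]{DL}.

\end{document}
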